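# Missing Samples in the Hermite Transform Basis: Laws of the Spurious Coefficients and Sample Thresholds for Single-Pass Reconstruction

Claude

*Autonomous unpublished manuscript*

*Abstract*—Randomly missing samples create spurious coefficients in the discrete Hermite transform of a sparse signal, and these are customarily modelled as white Gaussian noise. Their actual behavior is determined for signals of length $M\to\infty$ with a fixed number of components, fixed amplitudes, and orders that are distinct fixed fractions of $M$. The $m\to\infty$ available samples are noiseless and uniformly chosen. For $m\le M^{2/3}/\log^6M$, the largest spurious coefficient has an explicit Fréchet limit law. As a consequence, detection requires of the order of $M^{2/9}$ samples, rather than $\log M$. When $m$ and $M-m$ are both at least $M^{2/3}\log^8M$, the normalized largest spurious coefficient is $\kappa\log M$ up to a tight error, and it lies at distance $M^{1/2+o(1)}$ from the support. Single-pass reconstruction with the Gaussian-model threshold has a sharp transition at $m=M\exp(-(c_*+o(1))\sqrt{\log M})$. The constants $\kappa$ and $c_*$ are explicit. Clipping at a level that depends on the signal parameters restores reconstruction from $O(\log M)$ samples.

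## I. INTRODUCTION

The Hermite transform gives compact representations of localized waveforms, such as the QRS complexes of ECG signals [2]. It is therefore a natural sparsity domain for Compressive Sensing (CS). A particularly simple reconstruction in this domain was proposed by Brajović, Orović, Daković and Stanković [1], following the Fourier analysis in [3]; see also [4]. The missing samples are replaced by zeros, the transform is thresholded once, and a least squares problem is solved on the detected support.

The threshold and the error probability in [1] rest on a model in which the spurious coefficients are independent Gaussian variables of equal variance. That model predicts that of the order of $\log M$ samples suffice. Its variance is obtained by treating the values of two Hermite functions at a common random node as independent. The other line of work on sparse Hermite expansions bounds the coherence and derives sufficient conditions for $\ell_1$ minimization [5]–[7]. For $K$ components and randomly selected Gauss nodes, these ask for $KM^{2/3}$ samples up to logarithms [7]. They do not describe the coefficients on which a single-pass method operates.

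This paper asks how large the spurious coefficients really are, and how many samples single-pass reconstruction really needs. The answers are obtained for the signal class stated in the abstract, and they differ from the Gaussian model in order of magnitude. With few samples, the largest spurious coefficient is produced by one sample near a turning point of a signal component, which leads to the exponent $2/9$. With many samples, the coefficients near a component form a logarithmically correlated field, and the pooled coefficients have an exponential tail. To the best of our knowledge, neither effect has been described for this transform.

Several general ideas are borrowed. The reduction of a heavy-tailed maximum to single terms is familiar from random matrix theory [8]. The treatment of clustered Gaussian exceedances goes back to Pickands [9]. The use of a Galois group to show that minors do not vanish appears in the work of Emmrich [10].

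Section II fixes the model and collects the classical estimates. The spurious coefficients are analyzed in Section III, and the consequences for reconstruction are derived in Section IV. The formulas are evaluated in Section V, and Section VI concludes the paper.

## II. THEORETICAL BACKGROUND

### A. Discrete Hermite transform

Let $\psi_p(t)=(2^pp!\sqrt\pi)^{-1/2}e^{-t^2/2}H_p(t)$, and let $t_1<\dots<t_M$ be the zeros of $H_M$. With the weights

$$w_j=\frac1{M\psi_{M-1}(t_j)^2}=\Big(\sum_{p=0}^{M-1}\psi_p(t_j)^2\Big)^{-1},\tag{1}$$

the matrix $[\sqrt{w_j}\,\psi_p(t_j)]$, $1\le j\le M$, $0\le p<M$, is orthogonal. The turning points of $\psi_p$ are $\pm a_p$, where $a_p=\sqrt{2p+1}$. Put

$$\Delta_p(t)=|a_p^2-t^2|+a_p^{2/3},\qquad \xi_p(t)=\sqrt{a_p^2-t^2},\qquad \chi_p(t)=\int_t^{a_p}\xi_p-\frac\pi4 .$$

The following estimates are classical [11]–[13]. For all $t$,

$$|\psi_p(t)|\le C\Delta_p(t)^{-1/4},\qquad |\psi_p'(t)|\le Ca_p^{1/2}.\tag{2}$$

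For $|t|\ge a_p$, the first bound holds with the additional factor $\exp(-ca_p^{1/2}(|t|-a_p)^{3/2})$. The second bound follows because $\psi_p'^2+\xi_p^2\psi_p^2$ decreases on $[0,a_p]$ and $|\psi_p'|$ decreases beyond $a_p$. For $0\le t<a_p$,

$$\psi_p(t)=\sqrt{2/(\pi\xi_p)}\,\big[\cos\chi_p+O(a_p/\xi_p^3)\big].\tag{3}$$

Locally uniformly in $y$, as $p\to\infty$,

$$\psi_p\big(a_p+(2a_p)^{-1/3}y\big)=2^{1/3}a_p^{-1/6}\big(\mathrm{Ai}(y)+o(1)\big).\tag{4}$$

The nodes lie in $(-a_M,a_M)$ and are at least $\pi/a_M$ apart. For fixed $\bar x<1$ and $t_j^2\le2\bar xM$, formula (3) applied to $\psi_M$ and $\psi_{M-1}$ gives

$$w_j,\quad t_{j+1}-t_j\ =\ \frac{\pi}{\xi_M(t_j)}\big(1+O(1/M)\big).\tag{5}$$

At the remaining nodes, (1) and (4) give $w_j\le CM^{1/6}$.

### B. Compressive sensing model

Throughout the paper, the signal is

$$s=\sum_{l=1}^KA_l\psi_{p_l},\qquad p_l=\lfloor x_lM\rfloor .\tag{6}$$

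The number $K$, the real amplitudes $A_l\ne0$ and the distinct numbers $x_l\in(0,1)$ are fixed, and $M\to\infty$. Constants $c,C>0$ may depend on these parameters. We write $\mathbf P=\{p_1,\dots,p_K\}$, $\|A\|^2=\sum A_l^2$, $A_{\min}=\min|A_l|$ and $L=\log M$. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability. "With high probability" means with probability tending to one.

The available positions form a uniformly random subset $\Omega\subseteq\{1,\dots,M\}$ of size $m$ (denoted $M_A$ in [1]), and $\theta=m/M$. The transform of the zero-filled signal is

$$Y_p=\sum_{j\in\Omega}y_p(j),\qquad y_p(j)=w_j\psi_p(t_j)s(t_j).$$

Thus $\mathbb EY_{p_l}=\theta A_l$. The coefficients with $p\notin\mathbf P$ have zero mean and are called *spurious*. The largest of their absolute values is denoted by $Z$. Define

$$\sigma^2=\frac{m(M-m)}{M^2(M-1)},\qquad R(p,p')=M\sum_{j=1}^My_p(j)y_{p'}(j).\tag{7}$$

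The spurious coefficients have covariance $\sigma^2R$, and $\operatorname{var}Y_p\le\sigma^2R(p,p)$ for every $p$. By (1), the average of $R(p,p)$ over all $p$ equals $\|A\|^2$. The model of [1] replaces $R$, off the support, by $\|A\|^2$ times the identity.

Fix $\bar x\in(\max x_l,1)$. By (2), $w_j|s(t_j)|\le e^{-cM}$ when $t_j^2>2\bar xM$. Hence, with $\Delta=\min_l\Delta_{p_l}$, at every node

$$|y_p(j)|\le CM^{-1/2}(\Delta_p\Delta)^{-1/4}\le CM^{-2/3},\qquad Mw_js(t_j)^2\le C(M/\Delta)^{1/2}.\tag{8}$$

Here $\Delta_p\Delta\ge cM^{2/3}$ because either both factors exceed $cM^{1/3}$, or $p<\frac12\min p_l$ and one factor exceeds $cM$.

Let $I_l=\{t:|t^2-a_{p_l}^2|\le\delta M\}$. The fixed $\delta>0$ is so small that these sets remain disjoint, and inside $cM\le t^2\le2\bar xM$, when $\delta$ is doubled. On each half of $I_l$, the numbers $t_j^2$ have spacing of order one. Also, $\Delta_p$ changes by a bounded factor over a step of length $\pi/a_M$. Comparison with integrals therefore gives, for every $p<M$,

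$$\sum_{t_j\in I_l}\Delta_p(t_j)^{-3/4}+\sqrt M\int_{I_l}\Delta_p^{-3/4}dt\le CM^{1/4},\qquad \sum_j\Delta_p(t_j)^{-3/4}\le C\sqrt{M/a_p}.\tag{9}$$

The inequalities of Hoeffding and Bernstein hold for sampling without replacement [14]. In particular, if $|z_j|\le\beta$, then with probability at least $1-M^{-2}$,

$$\Big|\sum_{j\in\Omega}z_j-\theta\sum_jz_j\Big|\le C\Big(\theta L\sum_jz_j^2\Big)^{1/2}+C\beta L.\tag{10}$$

## III. ANALYSIS OF MISSING SAMPLES

### A. Second-order statistics

Introduce

$$b_l=\frac{A_l^2}{2\pi\sqrt{x_l(1-x_l)}},\qquad J_q(p,p')=\pi^2a_q\int_{\mathbb R}\psi_p\psi_{p'}\psi_q^2\,dt .$$

We first reduce $R(p,p')=\sum_jw_j\psi_p\psi_{p'}\cdot Mw_js^2$ to these integrals. Outside the sets $I_l$ we have $Mw_js^2\le C$, so those nodes contribute $O(1)$ by the Cauchy–Schwarz inequality. On $I_l$, with $q=p_l$, relations (2) and (5) give

$$Mw_js(t_j)^2=\pi^2a_qb_l\,\psi_q(t_j)^2+O\big((M/\Delta_q)^{1/4}\big).$$

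The error term contributes at most $CM^{-1/4}\sum_{I_l}(\Delta_p\Delta_{p'}\Delta_q)^{-1/4}=O(1)$, by Hölder's inequality and (9).

Next let $g=\psi_p\psi_{p'}\psi_q^2$. By (2), $|g'|$ is bounded by $CM^{1/4}$ times a sum of products of three envelopes, so $\int_{I_l}|g'|\le C$ by (9). Then (5) shows that $\sum_{I_l}w_jg(t_j)=\int_{I_l}g+O(M^{-1/2})$. The integral of $|g|$ outside $I_l$ is also $O(M^{-1/2})$, since $\psi_q^2\le CM^{-1/2}$ there. Therefore, uniformly in $p,p'<M$,

$$R(p,p')=\sum_lb_lJ_{p_l}(p,p')+O(1).\tag{11}$$

*1) Variance.* Mehler's formula is

$$\sum_pu^p\psi_p(t)^2=\big(\pi(1-u^2)\big)^{-1/2}\exp\Big(-t^2\,\frac{1-u}{1+u}\Big).$$

Integrating the product of two such series gives $(2\pi(1-u)(1-v)(1-uv))^{-1/2}$. Put $c_i=4^{-i}\binom{2i}i$, $n=\min(p,q)$ and $k=|p-q|$. Comparing coefficients yields the known formula (cf. [15])

$$\int\psi_p^2\psi_q^2\,dt=(2\pi)^{-1/2}\sum_{i=0}^nc_{n-i}\,c_i\,c_{i+k}.$$

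Recall that $c_i$ decreases, that $c_i=(\pi i)^{-1/2}(1+O(1/i))$, and that $\sum_ic_{n-i}c_i=1$. Take $q=p_l$. If $k\ge q/2$, the sum is at most $c_k=O(q^{-1/2})$. If $k<q/2$, the terms with $i>n/2$ contribute $O(q^{-1/2})$. In the other terms, $c_{n-i}$ may be replaced by $(\pi q)^{-1/2}$ with total error $O(q^{-1/2})$, and

$$\sum_{i\le n/2}c_ic_{i+k}=\frac1\pi\log\frac q{1+k}+O(1).$$

In both cases $J_q(p,p)=\log(M/(1+k))+O(1)$, and (11) gives the variance profile.

**Lemma 1.** *Uniformly in $0\le p<M$,*

$$R(p,p)=\sum_{l=1}^Kb_l\log\frac M{1+|p-p_l|}+O(1).\tag{12}$$

In particular, (8), (10) and (12) show that, for any number of samples,

$$Z=O_P\big(L\sqrt m/M+LM^{-2/3}\big).\tag{13}$$

*2) Covariance.* Let $q=p_l$, $p=q-k$ and $p'=q-k'$, where $M^{2/5}\le k'<k\le M^{3/5}$, and put $r=k-k'$. By Lemma 1 and the Cauchy–Schwarz inequality, the other components contribute $O(1)$ to (11).

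In $J_q(p,p')$ use the variable $D=a_q^2-t^2$. The range $D\ge\delta M$ contributes $O(1)$, as above. The range $D<-4k$ is negligible by the exponential factor in (2). The range $|D|\le4k$ contributes at most

$$C\int_{-4k}^{4k}|D-2k|^{-1/4}|D-2k'|^{-1/4}|D|^{-1/2}dD\le C .$$

In the remaining range apply (3). Replacing the amplitudes by their leading terms causes errors $O(k/D+D/M+\sqrt MD^{-3/2})$, whose integral against $dD/D$ is bounded. Counting both signs of $t$,

$$|J_q(p,p')|\le\Big|\int_{4k}^{\delta M}4\cos\chi_p\cos\chi_{p'}\cos^2\chi_q\,\frac{dD}D\Big|+C.$$

The product of cosines equals

$$\cos(\chi_{p'}-\chi_p)+\cos(\chi_{p'}+\chi_p)+\tfrac12\sum_{\pm,\pm}\cos(2\chi_q\pm\chi_p\pm\chi_{p'}).$$

Since $d\chi_p/dD=\xi_p/(2t)$, each phase $\Phi$ satisfies $|\Phi'|\ge c\nu/\sqrt{MD}$ and $|\Phi''|\le C|\Phi'|/D$. Here $\nu=r$ for the first phase and $\nu=k$ for all the others. One integration by parts gives

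$$\Big|\int_{D_0}^{\delta M}\cos\Phi\,\frac{dD}D\Big|\le\frac{C\sqrt M}{\nu\sqrt{D_0}} .$$

For $\nu=k$ and $D_0=4k$, this is bounded. For the first phase take $D_0=\max(4k,M/r^2)$, and bound the cosine by one below $D_0$. This proves the following estimate.

**Lemma 2.** *For $M^{2/5}\le k'<k\le M^{3/5}$,*

$$|R(p_l-k,p_l-k')|\le b_l\log_+\frac M{k(k-k')^2}+C.\tag{14}$$

### B. Small number of available samples

In this subsection, until Theorem 1, assume that $m\to\infty$ and $m\le M^{2/3}L^{-6}$. Put

$$\tau=m^{1/4}M^{-5/6},\qquad \eta=m^{1/4}M^{-1/6}\le L^{-3/2},\qquad \beta=\tau L^{-6/5}.$$

*1) Reduction to a single sample.* Call $y_p(j)$ *large* if $|y_p(j)|>\beta$. For $p\notin\mathbf P$ the terms $y_p(j)$ sum to zero. The sum of the available terms that are not large therefore has mean at most

$$\frac\theta\beta\sum_jy_p(j)^2\le C\tau\eta^2L^{11/5}=o(\tau)$$

in absolute value. By (10), with high probability all these sums deviate from their means by at most $C\tau(\eta L+L^{-1/5})=o(\tau)$.

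We next show that no order has two large available terms. By (8), a large term requires

$$\Delta_p(t_j)\Delta(t_j)\le Q=CM^{4/3}L^{24/5}/m.$$

Suppose that $j\ne j'$ are large for the same $p$, with $\Delta(t_j)\le\Delta(t_{j'})$. Then $|t_j^2-t_{j'}^2|\le H_j$, where $H_j=2Q/\Delta(t_j)$, and necessarily $H_j\ge2$. By the node separation, there are at most $C\sqrt MH_j/(1+|t_j|)$ such $j'$. The number of these pairs is thus at most

$$CQ\sum_j\frac{\sqrt M}{\Delta(t_j)(1+|t_j|)}\le CQL .$$

The last step uses $|t_j|\asymp\sqrt M$ on the sets $I_l$, and $\Delta\ge cM$ outside them. The probability that one of these pairs is available is at most $C\theta^2QL=C\eta^4L^{29/5}\to0$. Consequently,

$$\max_{p\notin\mathbf P}\Big|\,|Y_p|-\max_{j\in\Omega}|y_p(j)|\,\Big|=o_P(\tau).\tag{15}$$

*2) Counting the dangerous nodes.* Let $h_j=\max_{p\notin\mathbf P}|y_p(j)|$. Fix $z>0$, and let $N_z$ be the number of nodes with $h_j>z\tau$.

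Since $\Delta_p(t)\ge c(1+|t|)^{2/3}$, outside the sets $I_l$ we have $h_j\le CM^{-3/4}(1+|t_j|)^{-1/6}$. Only $O(Mm^{-3/2})=o(1/\theta)$ of those nodes are counted.

For $t\in I_l$, relations (2) and (4) give

$$\max_{p\notin\mathbf P}|\psi_p(t)|=(1+o(1))\,2^{1/3}\alpha\,|t|^{-1/6},\qquad\alpha=\max|\mathrm{Ai}|=0.5356\ldots\tag{16}$$

Changing $p$ by one changes the Airy variable by an amount of order $M^{-1/3}$. Hence at least $c_\varepsilon M^{1/3}$ orders attain the fraction $1-\varepsilon$ of this maximum.

Write $a_{p_l}^2-t_j^2=d_j/\theta$. By (8), a counted node in $I_l$ has $|d_j|\le C_z$. The nodes with $|d_j|\le\varepsilon$ number $O(\varepsilon/\theta)$. For $-C_z\le d_j\le-\varepsilon$, the exponential factor in (2) gives $h_j=o(\tau)$, because $1/\theta\gg M^{1/3}$. For $\varepsilon\le d_j\le C_z$, the component $l$ dominates $s$, and (3), (5) and (16) give

$$\frac{h_j}\tau=\Big(\frac{\gamma_l}{d_j}\Big)^{1/4}\big|\cos\chi_{p_l}(|t_j|)\big|+o(1),\qquad\gamma_l=\frac{2\pi^2\alpha^4A_l^4}{x_l^{1/3}(1-x_l)^2}.$$

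On each half-line, the spacing of the $d_j$ is asymptotic to $2\pi\theta\sqrt{x_l/(1-x_l)}$. Consecutive phases differ by an amount of order $m^{-1/2}\to0$. Over any fixed interval of $d$, the phase changes by an amount of order $Mm^{-3/2}\to\infty$, and its increments are asymptotically constant within each period. The phase is therefore asymptotically uniform modulo $\pi$ on every such interval.

The condition $h_j>z\tau$ becomes $d_j<\gamma_lz^{-4}\cos^4\chi_{p_l}$, and the mean of $\cos^4$ is $3/8$. Adding both half-lines and all components, and letting $\varepsilon\to0$, we obtain $\theta N_z\to\Lambda z^{-4}$, where

$$\Lambda=\frac{3\pi\alpha^4}4\sum_{l=1}^K\frac{A_l^4}{x_l^{5/6}(1-x_l)^{3/2}}.\tag{17}$$

The probability that $\Omega$ avoids the counted nodes is $\binom{M-N_z}m/\binom Mm\to\exp(-\Lambda z^{-4})$. With high probability, the available node with the largest $h_j$ lies in one of the sets $I_l$. Together with (15) and the remark after (16), this proves the first limit law.

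**Theorem 1.** *For the signal (6), let $m\to\infty$ and $m\le M^{2/3}/\log^6M$. Then for every $z>0$,*

$$\Pr\{Z\le z\,m^{1/4}M^{-5/6}\}\to\exp(-\Lambda z^{-4}).$$

*Moreover, for each $\varepsilon\in(0,1)$, with high probability at least $c_\varepsilon M^{1/3}$ spurious coefficients exceed $(1-\varepsilon)Z$ in absolute value.*

*3) Probability of detection error.* As in [1], component $i$ is *misdetected* if $Z\ge|Y_{p_i}|$. Note that $(\theta/\tau)^4=m^3/M^{2/3}$. Passing to subsequences, we may assume that this ratio has a limit in $[0,\infty]$.

If the limit is zero, then $\mathbb E|Y_{p_i}|\le\theta\|A\|=o(\tau)$, and Theorem 1 gives misdetection with high probability. Otherwise $m\gg L$, and Lemma 1 gives $Y_{p_i}=\theta A_i(1+o_P(1))$. Theorem 1 then applies if $m\le M^{2/3}L^{-6}$. For larger $m$, (13) gives $Z=o_P(\theta)$. One formula covers all the cases.

**Theorem 2.** *For the signal (6) and any $m\to\infty$, the probability of misdetecting component $i$ is*

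$$P_{E_i}=1-\exp\Big(-\frac{\Lambda M^{2/3}}{A_i^4m^3}\Big)+o(1).\tag{18}$$

### C. Large number of available samples

*1) The Gaussian counterpart.* Let $(G_p)_{p\notin\mathbf P}$ be a centered Gaussian vector with covariance $R$, and let $\zeta$ be standard normal. Put $k_p=\operatorname{dist}(p,\mathbf P)$, $b=\max b_l$ and

$$\kappa=\sqrt{b/2}=\max_l\frac{|A_l|}{2\sqrt\pi\,(x_l(1-x_l))^{1/4}}.\tag{19}$$

A Gaussian variable with exponentially distributed variance has a Laplace law. Thus $F(v)=\Pr\{\sqrt{bv}\,|\zeta|>u\}$ satisfies

$$\int_0^\infty e^{-v}F(v)\,dv=e^{-u/\kappa},\qquad e^{-v}F(v)\le\exp\Big(-\frac u\kappa-\frac{(v-u/2\kappa)^2}v\Big).\tag{20}$$

Lemma 1 gives $R(p,p)\le b(\log(M/k_p)+C)$. Comparing the sum over $k_p$ with an integral in $v=\log(M/k_p)+C$, we get

$$\sum_{p\notin\mathbf P}\Pr\{|G_p|>u\}\le CMe^{-u/\kappa}.\tag{21}$$

For $u\asymp\sqrt L$, the reverse inequality holds with another constant. Indeed, near a component with $b_l=b$, Lemma 1 gives the matching lower bound on the variance, and the ranges $v<C$ and $v>L-C$ are negligible in (20).

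By (21), $\max|G_p|\le\kappa L+O_P(1)$. Now take $u=\kappa(L-z)$ with $z$ fixed. The second part of (20) shows that the orders with $k_p\notin[M^{1/2-\varepsilon},M^{1/2+\varepsilon}]$ contribute $o(1)$ to (21).

*2) Lower bound on the Gaussian maximum.* Rescale the signal so that $b=b_l=1$, and keep $u=(L-z)/\sqrt2$. Divide the offsets $k=p_l-p\in[\sqrt M,\sqrt Me^{\sqrt L}]$ into consecutive blocks, giving a block that starts at $k$ the length $\lfloor\sqrt{M/k}\rfloor$. Keep every second complete block. Within each kept block, keep every $d$-th offset, and denote the number of retained offsets by $n$.

By Lemma 2, there is a constant $C_0$, independent of $d$, with the following properties. Covariances between different kept blocks are at most $C_0$. For positions $i\ne i'$ in one block, the covariance is at most $C_0+\rho_n(i-i')$, where

$$\rho_n(r)=2\log_+\frac n{1+|r|}.$$

By Lemma 1, the variances are $\rho_n(0)+2\log d+O(1)$. Fix $d$ so that they exceed $\rho_n(0)+C_0$.

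The function $\rho_n$ is positive definite by Pólya's convexity criterion. Let $X$ be a centered Gaussian vector with independent blocks of covariance $\rho_n$. Add to it a common variable $\sqrt{C_0}\,\zeta$, and independent Gaussian variables of bounded variance that equalize the variances with those of $G$. By Slepian's inequality [16], $\max G_p$ stochastically dominates the maximum of the resulting vector. Evaluation at the maximizer of $X$ shows that this maximum is at least $\max X-O_P(1)$.

Consider one block, with variance $v=2\log n$, so that $u/v\to\sqrt2$. Condition on $X_i\in(u,u+1]$. There are at most $2\varrho$ positions $i'$ with $\varrho\le|i'-i|<2\varrho$. For large $M$, their conditional means are at most $u+1-2.7\log\varrho$. Their conditional variances are at most $4\log2\varrho$, and the conditional variances of their differences are at most $4\log4\varrho$.

By the Sudakov–Fernique inequality [16], comparing with independent variables of variance $2\log4\varrho$, the expected maximum of their centered parts is at most $2\log4\varrho$. By Borell's inequality [16], one of them exceeds $u$ with conditional probability at most

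$$\exp\Big(-\frac{(0.7\log\varrho-C)_+^2}{8\log2\varrho}\Big)\le C\varrho^{-1/20}.$$

This is summable over dyadic $\varrho$. Hence there is an absolute $r_0$ such that, with conditional probability at least $1/2$, all exceedances of $u$ in the block lie within distance $r_0$ of $i$. At most $2r_0+1$ positions can have this property simultaneously, so

$$\Pr\{\max_{\text{block}}X>u\}\ge\frac{n\Pr\{u<X_1\le u+1\}}{2(2r_0+1)}\ge\frac{cn}{\sqrt L}\,e^{-u^2/(2v)}.$$

Here $v=L-\log k+O(1)$, and a fixed proportion of the offsets was retained. The sum of these probabilities over the blocks is therefore at least

$$\frac c{\sqrt L}\int_{L/2-\sqrt L}^{L/2}\exp\Big(z-\frac{(v-u/\sqrt2)^2}v\Big)dv\ge c'e^z$$

for large $M$, with $c'$ independent of $z$. By independence of the blocks, $\Pr\{\max X\le u\}\le\exp(-c'e^z)$. Letting $z$ grow, we conclude that $\max|G_p|=\kappa L+O_P(1)$.

*3) Transfer to the actual coefficients.* Put $m_*=\min(m,M-m)$, so that $\sigma\asymp\sqrt{m_*}/M$. We use Hájek's coupling [17]. Let $\Omega'$ contain each node independently with probability $\theta$, and obtain $\Omega$ by uniformly adding or deleting nodes. Given $|\Omega'|$, the symmetric difference is a uniform subset, and its expected size is at most $\sqrt{m_*}$. The spurious coefficients $Y_p'$ formed from $\Omega'$ have covariance $\sigma'^2R$, where $\sigma'^2=\sigma^2(1-1/M)$. By Lemma 1,

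$$\mathbb E(Y_p-Y_p')^2\le CL\sqrt{m_*}/M^2.\tag{22}$$

Assume now that $m_*\ge M^{2/3}L^8$. Applying (13) to the symmetric difference gives $\max_{p\notin\mathbf P}|Y_p-Y_p'|=o_P(\sigma)$. By (8), the independent centered summands of $Y_p'/\sigma'$ are bounded by $\beta_0=CL^{-4}$.

We apply [18, Prop. 2.1] in the following form. Consider a sum of $M$ independent centered vectors of dimension at most $M$, with entries bounded by $\beta_0$, such that every coordinate of the sum has variance at least one. Then the probability of any hyperrectangle differs from that of the Gaussian vector with the same covariance by at most $C(\beta_0^2L^7)^{1/6}$.

This bound tends to zero, which handles the orders with $R(p,p)\ge1$. For the other orders, Bernstein's inequality bounds the maxima of both $|Y_p'|/\sigma'$ and $|G_p|$ by $O_P(\sqrt L)$. The conclusions of parts 1) and 2) thus pass to $Y/\sigma$.

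**Theorem 3.** *For the signal (6), let $\min(m,M-m)\ge M^{2/3}\log^8M$. Then*

$$Z=\sigma\big(\kappa\log M+O_P(1)\big),$$

*and every order at which $Z$ is attained lies at distance $M^{1/2+o_P(1)}$ from $\mathbf P$.*

The maximum is thus larger than the prediction $\sigma\|A\|\sqrt{2\log M}$ of the white model by a factor of order $\sqrt{\log M}$.

## IV. DETECTION OF SIGNAL COMPONENTS AND SIGNAL RECONSTRUCTION

### A. Number of spurious coefficients above a threshold

Let $M^{1/10}\le m\le M/2$ and $u=\lambda\sqrt L$, with $\lambda>0$ fixed. Discard the orders with $p<M^{0.99}$ or $k_p<M^{0.99}$. There are $O(M^{0.99})$ of them, which is negligible compared with $Me^{-u/\kappa}=M^{1-o(1)}$.

For the other orders, $\max(\Delta_p,\Delta)\ge k_p$ at every node. Hence (8) and (9) give

$$M^2\sum_j|y_p(j)|^3\le CMk_p^{-3/4}p^{-1/4}\le CM^{0.01}.$$

The third absolute moments of the summands of $Y_p'/\sigma'$ therefore add up to at most $CM^{0.01}m^{-1/2}$. Let $g$ be a function with values in $[0,1]$ and three bounded derivatives. Lindeberg's replacement argument and (22) give, for any two retained orders,

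$$\mathbb E\,g(Y_p/\sigma)g(Y_{p'}/\sigma)=\mathbb E\,g(G_p)g(G_{p'})+O(M^{-1/50}),$$

and the same holds for a single factor. Gaussian interpolation gives $|\operatorname{cov}(g(G_p),g(G_{p'}))|\le C|R(p,p')|$. By Parseval's identity, (8) and (12),

$$\sum_{p'}R(p,p')^2=M^2\sum_jw_j^3\psi_p(t_j)^2s(t_j)^4\le CM^{1/3}L .$$

It follows that $\sum_pg(Y_p/\sigma)$ has variance $O(M^{2-1/50})$.

Choose $g$ between the indicators of $\{|y|>u+1\}$ and $\{|y|>u\}$, and then between those of $\{|y|>u\}$ and $\{|y|>u-1\}$. By (21) and its reverse, the mean of the sum is of order $Me^{-u/\kappa}$ in both cases. Chebyshev's inequality completes the count.

**Proposition 1.** *For the signal (6), $M^{1/10}\le m\le M/2$ and fixed $\lambda>0$, with high probability*

$$\#\{p\notin\mathbf P:|Y_p|>\lambda\sigma\sqrt L\}\asymp M\exp(-\lambda\sqrt L/\kappa).$$

### B. Existence of the pseudo-inverse

For a set $S$ of orders, let $\mathbf A_S=[\psi_p(t_j)]_{j\in\Omega,\,p\in S}$. The detected set depends on $\Omega$, so a rank statement valid for all $S$ and $\Omega$ is needed.

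Up to nonzero row and column factors, the entries of $\mathbf A_S$ are $He_p(\sqrt2\,t_j)$. The monic integer polynomials $He_p$ satisfy $He_{p+1}=xHe_p-pHe_{p-1}$ and $He_p'=pHe_{p-1}$. Let $f=He_M$ for even $M$, and $f=He_M/x$ for odd $M$. The roots of $f$ form $\mu=\lfloor M/2\rfloor$ opposite pairs. Schur proved that, for $\mu>12$, the Galois group $\Gamma$ of $f$ over $\mathbb Q$ induces all permutations of these pairs [19].

*1) Sign changes.* By Bertrand's postulate, there is a prime $\ell$ with $\mu<\ell<2\mu-2$. Since $He_\ell\equiv x^\ell\pmod\ell$, the recurrence gives $He_M\equiv x^\ell He_{M-\ell}$. The polynomial $He_{M-\ell}$ is separable modulo $\ell$, because a multiple root would descend through the recurrence to a root of $He_0$. Hence $f\equiv x^{2r}f_0$, where $f_0$ is separable, $f_0(0)\not\equiv0$, $2r=\ell\pm1$ and $0<r<\mu$.

The constant term of $f$ is $\pm(M-1)!!$ or $\pm M!!$, and is divisible by $\ell$ exactly once. By Hensel's lemma, $f$ factors over $\mathbb Q_\ell$ into an Eisenstein polynomial of degree $2r$ and a polynomial that splits over an unramified extension. The ramification is tame. Thus $\Gamma$ contains a $2r$-cycle on the roots of the first factor that fixes all other roots.

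This cycle commutes with $x\mapsto-x$, so its $r$-th power changes the signs of exactly $r$ pairs. Multiply that element by its conjugate under a transposition of a changed and an unchanged pair. The result changes exactly two signs. Hence $\Gamma$ contains all sign changes of an even number of pairs.

*2) Minors.* Consider a square minor of size $n<\mu$ whose nodes are nonzero and have distinct absolute values.

Suppose first that all its orders have the same parity. If the minor vanished, Schur's theorem would make all such minors with these columns vanish. A nontrivial combination of the columns would then be zero at all nonzero nodes. By (1), $M$ would be odd and the combination would be an impulse at the origin. That impulse has $\mu+1$ nonzero coefficients, which is a contradiction.

Now let the parities be arbitrary, and suppose that the minor vanishes. Since $n<\mu$, every sign change of its nodes is induced by $\Gamma$, so the minor vanishes after each such change. By linearity in each row, it still vanishes when each row is replaced by its even or its odd part. Take as many even parts as there are even orders. The result is, up to sign, a product of two minors of the first kind, and these are nonzero. This is again a contradiction.

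Any $m$ nodes include at least $(m-1)/2$ nonzero ones with distinct absolute values. We have therefore proved the required statement.

**Lemma 3.** *If $M\ge26$ and $2|S|+3\le m$, then $\mathbf A_S$ has full column rank for every $\Omega$ of size $m$.*

### C. The single-pass reconstruction

The procedure of [1] selects $\hat{\mathbf P}=\{p:|Y_p|>T\}$ and applies $(\mathbf A_{\hat{\mathbf P}}^T\mathbf A_{\hat{\mathbf P}})^{-1}\mathbf A_{\hat{\mathbf P}}^T$ to the available samples. We say that it *succeeds* if $\mathbf P\subseteq\hat{\mathbf P}$ and this inverse exists, in which case $s$ is recovered exactly. It necessarily fails when $|\hat{\mathbf P}|>m$.

*1) The best possible threshold.* Let $T$ be arbitrary, even dependent on $s$ and $\Omega$. If $Z<\min_l|Y_{p_l}|$, then $T=Z$ succeeds by Lemma 3. By the argument for Theorem 2, this event has probability $\exp(-\Lambda M^{2/3}/(A_{\min}^4m^3))+o(1)$.

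The converse is needed only for $m=O(M^{2/9})$. Since the limit law in Theorem 1 is continuous, the event $(1-\varepsilon)Z\le\min_l|Y_{p_l}|\le Z$ has a limiting probability that vanishes with $\varepsilon$. If $\min_l|Y_{p_l}|<(1-\varepsilon)Z$, every threshold that retains $\mathbf P$ also retains, with high probability, $c_\varepsilon M^{1/3}>m$ spurious orders. It therefore fails.

*2) The Gaussian-model threshold.* For a fixed $P_0\in(0,1)$, the threshold of [1] is

$$T=\sqrt2\,\hat\sigma\,\operatorname{erf}^{-1}\big(P_0^{1/M}\big),\qquad\hat\sigma^2=\frac{\sigma^2}\theta\sum_pY_p^2 .\tag{23}$$

For $m\le M^{1/10}$ it fails with high probability, by part 1). Let $m\ge M^{1/10}$. By (1), $\sum_pY_p^2=\sum_{j\in\Omega}w_js(t_j)^2$. This sum has mean $\theta\|A\|^2$. Its relative variance is $O(L/m)$, because $M\sum_jw_j^2s^4\le\|A\|^2\sum_lR(p_l,p_l)\le CL$. Hence

$$T=(1+o_P(1))\,\sigma\|A\|\sqrt{2L}.$$

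Since $T=o_P(\theta)$, we have $\mathbf P\subseteq\hat{\mathbf P}$ with high probability. For $m\le M/2$, Proposition 1 and monotonicity in the threshold give

$$|\hat{\mathbf P}|=M\exp\big(-(c_*+o_P(1))\sqrt L\big),\qquad c_*=\sqrt2\,\|A\|/\kappa .\tag{24}$$

For $M/2<m<M$, Chebyshev's inequality and $\sum_pR(p,p)=M\|A\|^2$ give $|\hat{\mathbf P}|=o_P(M)$. The case $m=M$ is trivial. Comparing $|\hat{\mathbf P}|$ with $m$ and using Lemma 3, we arrive at the sample thresholds of the procedure.

**Theorem 4.** *For the signal (6), let $m\to\infty$.*

*(a) The probability that single-pass reconstruction succeeds for some threshold is*

$$\exp\Big(-\frac{\Lambda M^{2/3}}{A_{\min}^4m^3}\Big)+o(1).$$

*(b) For the threshold (23) and fixed $\varepsilon>0$, the probability of success tends to one if $m\ge M\exp(-(c_*-\varepsilon)\sqrt{\log M})$. It tends to zero if $m\le M\exp(-(c_*+\varepsilon)\sqrt{\log M})$.*

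### D. Reconstruction with clipped terms

The obstruction in Theorem 4(a) comes from rare large terms. It can be removed by the standard device of a truncated mean; see, e.g., [20]. By Hölder's inequality, (8) and (9), for every $p$,

$$\frac1M\sum_j|My_p(j)|^{6/5}\le\Big(\sum_jw_j\psi_p^2\Big)^{3/5}\Big(\frac1M\sum_j(Mw_js^2)^{3/2}\Big)^{2/5}\le C .$$

Clip each $y_p(j)$ to the interval $[-\lambda/M,\lambda/M]$, and let $\tilde Y_p$ be the sum of the clipped available terms. Then $|\mathbb E\tilde Y_p-\mathbb EY_p|\le C\theta\lambda^{-1/5}$. Fix $\lambda$ so that this is less than $\theta A_{\min}/4$. Hoeffding's inequality gives

$$\Pr\{|\tilde Y_p-\mathbb E\tilde Y_p|>\theta A_{\min}/4\}\le2\exp\big(-mA_{\min}^2/(32\lambda^2)\big).$$

A union bound and Lemma 3 yield the last result.

**Proposition 2.** *For the signal (6) there are constants $\lambda$ and $C$, depending on its fixed parameters, such that the following holds for large $M$ and every $\varepsilon\in(0,1)$. If $m\ge C\log(M/\varepsilon)$, then with probability at least $1-\varepsilon$ the set $\{p:|\tilde Y_p|>\theta A_{\min}/2\}$ equals $\mathbf P$, and pseudo-inversion recovers $s$.*

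## V. EXAMPLES

The numbers below are evaluations of the limit formulas. They are neither simulations nor finite-length guarantees.

***Example 1***: Let $s=\psi_{\lfloor M/2\rfloor}$. Then $\Lambda\approx0.978$, $\kappa=(2\pi)^{-1/2}$ and $c_*=2\sqrt\pi$. By (18), a detection error of $10^{-2}$ corresponds to $m\approx4.6M^{2/9}$. The table compares this with the Gaussian approximation [1, Eq. (44)].

| $M$ | $m$ from the Gaussian model | $m$ from (18) |
|---|---|---|
| $200$ | 15 | 15 |
| $10^6$ | 33 | 99 |
| $10^9$ | 46 | 460 |

The two formulas happen to agree at $M=200$, a length used in the experiments of [1]. The asymptotic results are therefore not in conflict with those experiments.

***Example 2***: Scale the five-component signal of [1, Example 3] to a general length. Its amplitudes are $1, 0.7, 0.5, 0.3, 0.2$, and its relative orders are $0.10, 0.27, 0.47, 0.81, 0.96$. Then $\Lambda\approx1.89$, $\kappa\approx0.515$ and $c_*\approx3.76$. Every component contributes to $\Lambda$, whereas $\kappa$ is determined by the first one alone.

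## VI. CONCLUSION

For a fixed number of Hermite components with proportional orders, the noise caused by missing samples is not white. Its variance grows logarithmically toward each component. Its maximum follows a Fréchet law when few samples are available, and equals $\sigma(\kappa\log M+O_P(1))$ when many are available and many are missing. Single-pass reconstruction consequently needs of the order of $M^{2/9}$ samples with the best threshold, and $M^{1-o(1)}$ samples with the Gaussian-model threshold. With suitable clipping, $O(\log M)$ samples suffice.

The law of $Z$ has not been determined in the polylogarithmic window around $m=M^{2/3}$, or for $M-m<M^{2/3}\log^8M$. Theorems 2 and 4 do cover these ranges. The limit distribution of the tight term in Theorem 3, and the case of a growing number of components, remain open.
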